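\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\Dt}{\Delta t}
\newcommand{\Th}{\mathcal{T}_h}
\newcommand{\TH}{}
\renewcommand{\TH}{\mathcal{T}_H}
\newcommand{\Otri}{\Omega_{\triangle}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newdefinition{definition}{Definition}[section]
\newdefinition{remark}{Remark}[section]

\begin{document}
\begin{frontmatter}

\title{Finite element diffusion equations on $N$ anisotropic triangles
can be as hard as dense linear systems of order $\sqrt N$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The arithmetic cost of solving the linear finite element equations of the Poisson and heat equations on general planar meshes is studied.
It is shown that any dense linear system of order $n$ reduces to a Poisson problem on a mesh of $N=\mathcal O(n^2)$ triangles in a fixed triangular domain.
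It also reduces to the stage equations of any fixed implicit Runge--Kutta method whose coefficient matrix has eigenvalues with nonnegative real parts, not all zero, for any time step $\Dt\ge N^{-p}$ with $p$ fixed.
The meshes are geometrically graded toward a corner.
Their aspect ratios are polynomial in $n$, the condition number of the dense system, and the inverse accuracy.
Hence, a solver for all triangulations whose cost is $N^\beta$ up to logarithmic factors solves dense systems at cost $n^{2\beta}$, and the exponent of nested dissection is optimal unless dense systems can be solved faster than matrices can be multiplied.

The same conclusion holds for a preconditioner that only guarantees a condition number $\mathcal O(N^p\alpha^\gamma)$, where $\alpha$ is the largest aspect ratio, $p$ is arbitrary, and $\gamma<1$.
The threshold $\gamma=1$ is sharp.
A second construction uses refinements of a uniform mesh, with polynomially bounded size ratios, and a polynomially small time step.
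There, systems with the mass matrix $M$ or the stiffness matrix $A$ are solvable in nearly linear time, whereas $M+\Dt A$ is again as hard as a dense system.
In both cases, it is proved without any complexity assumption that spectral approximations of the Schur complement on $n$ vertices can require $n^2/4$ bits.
\end{abstract}

\begin{keyword}
finite element method \sep anisotropic mesh \sep implicit Runge--Kutta method \sep preconditioning \sep nested dissection \sep computational complexity
\MSC[2020] 65M60 \sep 65M50 \sep 65F08 \sep 65Y20
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Anisotropic meshes save unknowns, but the saving is of use only if the resulting equations can be solved at a cost close to their size.
We ask whether this is always possible for the linear finite element (FE) approximation and implicit Runge--Kutta (RK) integration of
\begin{equation}\label{eq:ibvp}
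\begin{cases}
\partial_t u=\Delta u+F, & \text{in }\Omega,\ t>0,\\
u=0, & \text{on }\partial\Omega,\ t>0,\\
u=u_0, & \text{in }\Omega,\ t=0,
\end{cases}
\end{equation}
and for the corresponding stationary problem.
The domain is the unit square or the triangle $\Otri=\{(x,y):0<y<x<1\}$.
Since the diffusion matrix is the identity, any difficulty comes from the mesh.
We denote the number of triangles by $N$, their largest aspect ratio by $\alpha$, and the mass and stiffness matrices by $M$ and $A$.

The influence of the mesh on conditioning has been studied since the work of Fried~\cite{Fri73} and Bank and Scott~\cite{BS89}.
Kamenski, Huang, and Xu~\cite{KHX14} bound the condition number of $A$ on arbitrary simplicial meshes, and Huang, Kamenski, and Lang~\cite{HKL21}, whose paper is our starting point, treat $M+\Dt A$ and general implicit RK methods.
They identify three factors: the number of elements, the nonuniformity of the element volumes, and the nonuniformity in the metric of the inverse diffusion matrix.
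Diagonal scaling essentially removes the second factor.
The third remains, and for \eqref{eq:ibvp} it enters their Jacobi bound through the sum of the aspect ratios.

For restricted element shapes much more can be achieved.
Boman, Hendrickson, and Vavasis~\cite{BHV08} show that on shape-regular meshes, however strongly graded, $A$ is spectrally equivalent to a diagonally dominant matrix, so that the nearly linear time solver of Spielman and Teng~\cite{ST14} applies.
Avron et al.~\cite{ACST09} extend this approach and leave the elements that admit no such approximation to a direct factorization.
On planar Delaunay meshes, $A$ is itself diagonally dominant (see, e.g., \cite{BS07}).
Under shape regularity assumptions, Bebendorf and Hackbusch~\cite{BH03} obtain data-sparse approximations of $A^{-1}$.
For unrestricted planar meshes, the best bound we know of is that of nested dissection~\cite{Geo73,LRT79,AY13}: $\mathcal O(N^{3/2})$ operations, or $N^{\omega/2+o(1)}$ with fast matrix multiplication of exponent $\omega$.
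This method uses only the planarity of the mesh and ignores the differential equation.
The classical lower bound of Hoffman, Martin, and Rose~\cite{HMR73} concerns elimination orderings only, and it holds for the uniform grid, where multigrid is much faster.

Obstructions that apply to all algorithms are known for other classes of matrices.
Kyng and Zhang~\cite{KZ20} reduce general sparse systems to truss and two-commodity systems, and Ding et al.~\cite{DKGZ22} reduce them to Laplacians of abstract simplicial complexes.
Curticapean and Wang~\cite{CW26} show that counting planar perfect matchings, another problem solved by nested dissection, is as hard as computing determinants.
Bafna and Vyas~\cite{BV21} prove, under conjectures on rank computation, that dense systems of order $n$ require essentially $n^\omega$ operations, even if they are polynomially conditioned and only a crude solution is wanted.
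These results do not cover the FE Laplacian, whose entries cannot be chosen freely: they are fixed by the angles of triangles that have to tile a planar domain.

Our aim is to show that this geometric restriction gives no advantage in the worst case.
We encode a dense system of order $n$ in a mesh of $\mathcal O(n^2)$ triangles in two ways.

The first construction (Theorem~\ref{thm:euler}) concerns the implicit Euler matrix.
In~\cite{HKL21} the time step is viewed as a homotopy parameter between $M$ and $A$.
We give refinements of a uniform mesh for which both ends of the homotopy are easy, while $M+\Dt A$ encodes the dense system for one polynomially small $\Dt$.

The second construction (Theorem~\ref{thm:graded}) is the main result.
It applies to $A$ itself and to all time steps that are not too small, including $\Dt=N^{-1/2}$ and $\Dt=1$.
Its meshes are geometrically graded toward a corner, so that the smallest elements are exponentially small in $n$.
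The aspect ratios, the entries of $A$, and its condition number are nevertheless polynomially bounded.

It follows that a solver of cost $N^\beta$ for all triangulations solves dense systems at cost $n^{2\beta}$, both counted in arithmetic operations and up to logarithmic factors (Theorem~\ref{thm:solver}).
A nearly linear time solver would thus handle a dense system in about the time needed to read it.
The same is true of any preconditioner that makes the dependence of the condition number on $\alpha$ sublinear by a fixed power, even at the price of an arbitrary power of $N$ (Theorem~\ref{thm:prec}).
In this sense the third factor of~\cite{HKL21} cannot be removed.
We also obtain an unconditional lower bound for the compression of Schur complements (Theorem~\ref{thm:schur}).

Some ingredients are borrowed.
It is well known that flat elements impose approximate linear constraints on nodal values~\cite{BA76,QLMKR26}.
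Expressing linear equations by equalities and averages follows~\cite{KZ20,DKGZ22}, and exchanging two values by three linear steps is the standard planar crossover~\cite{McC81}.
The new point is the realization of such relations by a planar mesh.

Section~\ref{sec:setting} fixes the notation and the cost model, and Sect.~\ref{sec:prelim} collects the preliminary estimates.
The two constructions occupy Sects.~\ref{sec:euler} and~\ref{sec:graded}.
Their consequences are derived in Sect.~\ref{sec:cost}, and Sect.~\ref{sec:concl} contains the conclusions.

\section{Linear FE equations and implicit RK stage systems}\label{sec:setting}

Let $\Th$ be a conforming triangulation of $\Omega$ with $N$ elements.
For $K\in\Th$ with area $\abs K$ and diameter $h_K$, we set
\[
\alpha_K=\frac{h_K^2}{\abs K},\qquad \alpha=\max_K\alpha_K .
\]
Let $V^h\subset H^1_0(\Omega)$ be the linear FE space.
We identify $u\in V^h$ with the vector of its values at the interior vertices, so that
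\[
u^TMu=\int_\Omega u^2,\qquad
u^TAu=\sum_K E_K(u),\qquad E_K(u)=\int_K\abs{\nabla u}^2 .
\]
A step of an $s$-stage RK method with coefficient matrix $\Gamma$ requires the solution of the stage system
\begin{equation}\label{eq:stage}
\A v=g,\qquad \A=I_s\otimes M+\Dt\,\Gamma\otimes A .
\end{equation}
We regard the right-hand side, which contains the source term, as part of the input.
As in~\cite{HKL21}, the eigenvalues of $\Gamma$ are assumed to have nonnegative real parts.
We also assume that they are not all zero.
The implicit Euler, Gauss, Radau, and Lobatto~IIIA methods satisfy both assumptions, and the first of them has $\A=M+\Dt A$.

Cost is measured in arithmetic operations.
We say that an FE solver has \emph{exponent} $\beta\ge1$ if it reaches any relative error $\tau\in(0,1)$ with
\begin{equation}\label{eq:cost}
\mathcal O\left(N^\beta\log^c\frac{N\alpha}{\tau\min\{1,\Dt\}}\right)
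\end{equation}
operations for some constant $c$.
For \eqref{eq:stage} the error is measured in the norm induced by $I_s\otimes(M+\Dt A)$.
For $Au=f$ it is measured in the norm induced by $A$, and we put $\Dt=\infty$ in \eqref{eq:cost}.

The \emph{dense problem} is the following.
Given $G\in\R^{n\times n}$, $b\in\R^n$, $\kappa_0\ge1$, and $\varepsilon\in(0,\frac12)$ with
\begin{equation}\label{eq:dense}
\norm G\le1,\qquad \norm b\le1,\qquad \norm{G^{-1}}\le\kappa_0,
\end{equation}
find $\tilde x$ with $\norm{\tilde x-G^{-1}b}\le\varepsilon$.
Here $\norm\cdot$ is the 2-norm.
We say that the dense problem has exponent $2\beta$ if it can be solved with $\mathcal O(n^{2\beta}\log^c(n\kappa_0/\varepsilon))$ operations.
No exponent below $\omega$ is known.

\section{Preliminary estimates}\label{sec:prelim}

We write $a\lesssim b$ for $a\le Cb$, and $a\sim b$ if also $b\lesssim a$.
The generic constant $C$ may depend on $\Gamma$ and on the fixed parameters $k$, $p$, and $\gamma$ introduced below, but on nothing else.

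\begin{lemma}\label{lem:element}
Let $u$ be affine on a triangle $K$ with vertices $q$, $r$, $c$.
Let $\ell$ be the length of $qr$, $a$ the height of $c$ over the line through $q$ and $r$, and $(1-\theta)r+\theta q$, $\theta\in\R$, the foot of this height.
Then
\begin{gather}
E_K(u)=\frac{a}{2\ell}\bigl(u(r)-u(q)\bigr)^2
+\frac{\ell}{2a}\bigl(u(c)-(1-\theta)u(r)-\theta u(q)\bigr)^2,\label{eq:energy}\\
E_K(u)\lesssim\alpha_K\max_K u^2,\qquad
\frac{\abs K}{12}\max_Ku^2\le\int_Ku^2\le\abs K\max_Ku^2 .\label{eq:crude}
\end{gather}
\end{lemma}

\begin{proof}
Splitting $\nabla u$ into its components along and across $qr$ and using $\abs K=a\ell/2$ gives \eqref{eq:energy}.
The gradients of the barycentric coordinates are bounded by $h_K/(2\abs K)$, which gives the first estimate in \eqref{eq:crude}.
The others follow from $\int_Ku^2=\frac{\abs K}{12}\bigl(\sum_iu_i^2+(\sum_iu_i)^2\bigr)$, where $u_i$ are the vertex values.
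\end{proof}

By \eqref{eq:energy}, a \emph{needle} ($a\gg\ell$) penalizes the difference of the values at the ends of its base $qr$.
A \emph{cap} ($a\ll\ell$, $0<\theta<1$) penalizes the deviation of $u(c)$ from their weighted average.

\begin{lemma}\label{lem:cond}
For every triangulation of $\Omega$ and every $0<\Dt\le\infty$,
\begin{equation}\label{eq:cond}
\kappa(A+\Dt^{-1}M)\lesssim N^2\,(N\alpha+\Dt^{-1})\ln\alpha .
\end{equation}
\end{lemma}

\begin{proof}
From \eqref{eq:crude} we have $\lambda_{\max}(A)\lesssim N\alpha$ and $\lambda_{\max}(M)\le1$.
It is known \cite[Lemma~5.1]{KHX14}, \cite[Lemma~3.7]{HKL21} that
\[
\lambda_{\min}(A)\gtrsim N^{-1}\left(1+\ln\frac{\abs\Omega}{N\min_K\abs K}\right)^{-1}.
\]
If $K$ and $K'$ share an edge of length $\ell$, then $\abs K\le h_K\ell/2$ gives $\abs K\le\alpha\ell^2\le\alpha^2\abs{K'}$.
Hence, the logarithm is at most $2N\ln\alpha$.
Since $\alpha>2$, the bound follows.
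\end{proof}

In particular, \eqref{eq:cost} already permits any polylogarithmic dependence on the condition number.
The next definition describes what our meshes will achieve.

\begin{definition}\label{def:encode}
Let $B\in\R^{n\times n}$.
Let $Xu\in\R^n$ be the values of $u$ at $n$ distinct interior vertices, called \emph{terminals}.
A symmetric positive definite matrix $S$ on $V^h$ \emph{encodes $B$ with defect $\eta$} if there is a $\sigma>0$ such that
\begin{itemize}
\item[(i)] $\norm{BXu}^2\le\sigma\,u^TSu$ for all $u\in V^h$;
\item[(ii)] for each $\xi\in\ker B$ there is a $z\in V^h$ with $Xz=\xi$ and $\sigma\,z^TSz\le\eta\norm\xi^2$.
\end{itemize}
\end{definition}

This property is unchanged if $S$ is multiplied by a positive number.
When the defect is small, a rough response to one point load already solves the dense problem.

\begin{lemma}\label{lem:extract}
Assume \eqref{eq:dense} and let $S$ encode the matrix
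\begin{equation}\label{eq:B}
B=\begin{bmatrix}-b&G\\0&0\end{bmatrix}\in[-1,1]^{(n+1)\times(n+1)}
\end{equation}
with defect $\eta$.
Let $f$ be the unit vector of the first terminal and suppose that
\begin{equation}\label{eq:rough}
f^Tu\neq0,\qquad \frac{u^TSu}{(f^Tu)^2}\le\frac{\Theta}{f^TS^{-1}f}.
\end{equation}
Then $Xu/(f^Tu)=(1,\tilde x)$, where $\norm{\tilde x-G^{-1}b}^2\le2\kappa_0^4\,\Theta\eta$.
\end{lemma}

\begin{proof}
The vector $\xi=(1,G^{-1}b)$ lies in $\ker B$ and $\norm\xi^2\le2\kappa_0^2$.
The corresponding $z$ in (ii) satisfies $1=(f^Tz)^2\le(f^TS^{-1}f)(z^TSz)$.
Combining this with (i) and \eqref{eq:rough} yields
\[
\norm{G\tilde x-b}^2\le\sigma\frac{u^TSu}{(f^Tu)^2}\le\Theta\sigma\,z^TSz\le2\kappa_0^2\,\Theta\eta ,
\]
and it remains to use $\norm{G^{-1}}\le\kappa_0$.
\end{proof}

\section{The implicit Euler matrix on refinements of a uniform mesh}\label{sec:euler}

Divide the unit square into cells of side $H=1/(n+2)$, with rows $i$ and columns $j$ numbered from $0$ to $n+1$.
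In each cell, join the midpoints of adjacent sides to each other and all four midpoints to the center.
This gives a uniform mesh $\TH$ of right isosceles triangles, whose stiffness matrix is the five-point Laplacian.

\begin{theorem}\label{thm:euler}
There is a constant $\delta_0>0$ with the following property.
For $B\in[-1,1]^{n\times n}$ and $0<\delta\le\delta_0$, one can construct in $\mathcal O(n^2)$ operations a refinement $\Th$ of $\TH$ with bounded vertex degrees and
\[
N\sim n^2,\qquad \alpha\lesssim\delta^{-2},\qquad \delta^2H^2\lesssim\abs K\le H^2,
\]
such that $M+\Dt A$ with $\Dt=\delta^2H^2$ encodes $B$ with defect $Cn^8\delta$.
The terminals lie on a line and do not depend on $B$.
On the same mesh, $Au=f$ can be solved in $\mathcal O(N\log N)$ operations.
\end{theorem}

\begin{proof}
\emph{Relations on the coarse mesh.}
Denote the left, right, bottom, and top midpoints and the center of a cell by $\mathsf l$, $\mathsf r$, $\mathsf b$, $\mathsf t$, and $\mathsf o$, and put $B_{i0}=B_{i,n+1}=0$.
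In every cell of the rows $1\le i\le n$ consider the relations
\begin{equation}\label{eq:cell}
u_{\mathsf l}+u_{\mathsf b}+u_{\mathsf o}=0,\qquad
u_{\mathsf l}+u_{\mathsf t}+u_{\mathsf o}=0,\qquad
u_{\mathsf r}+\left(1-\tfrac12B_{ij}\right)u_{\mathsf b}+u_{\mathsf o}=0 .
\end{equation}
They determine $u_{\mathsf o}$ and are otherwise equivalent to
\begin{equation}\label{eq:cross}
u_{\mathsf t}=u_{\mathsf b},\qquad u_{\mathsf r}=u_{\mathsf l}+\tfrac12B_{ij}u_{\mathsf b}.
\end{equation}
The terminals are the bottom midpoints of the cells $(1,j)$, $1\le j\le n$.
Suppose that all residuals in \eqref{eq:cell} are at most $e$ in modulus.
Then $u_{\mathsf b}$ in cell $(i,j)$ differs from $(Xu)_j$ by at most $2ne$.
We sum the second relation of \eqref{eq:cross} over row $i$, both ends of which lie on $\partial\Omega$, and obtain $\abs{(BXu)_i}\lesssim n^2e$.
Thus,
\begin{equation}\label{eq:res}
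\norm{BXu}^2\lesssim n^5e^2 .
\end{equation}

\emph{Caps.}
Each relation in \eqref{eq:cell} involves the vertices $q$, $r$, $w$ of one triangle of $\TH$, and different relations belong to different triangles.
After division by the sum of its coefficients, it reads
\begin{equation}\label{eq:bary}
(1-t)\bigl((1-\theta)u(r)+\theta u(q)\bigr)+t\,u(w)=0,\qquad \theta,t\in\left[\tfrac15,\tfrac45\right].
\end{equation}
Inside this triangle we insert a vertex $c$ at height $\delta^2\abs{r-q}$ over the point $(1-\theta)r+\theta q$ of $qr$, and join it to $q$, $r$, and $w$.
Inside $qcw$ we then insert a vertex $c'$ at height $\delta^2\abs{w-c}$ over the point $(1-t)c+tw$ of $cw$, and join it to $q$, $c$, and $w$.
For small $\delta_0$ this produces two caps, $qrc$ and $cwc'$, and three triangles $rcw$, $qcc'$, $qwc'$ of area $\sim H^2$.

\emph{Strips and cores.}
Let $T$ be any triangle of the resulting mesh other than a cap, and let $o$ be its centroid.
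For each vertex $v$ of $T$ put $\hat v=v+\delta(o-v)$, with the single exception that $\hat c'=c'$ in the triangles $T=qcc'$.
The three points $\hat v$ span the \emph{core} of $T$.
The region between an edge $v_1v_2$ of $T$ and the edge $\hat v_1\hat v_2$ of the core is a triangle or a trapezoid, and in the latter case we cut it along a diagonal.
We call these triangles \emph{strips}.
Their areas are $\delta\abs T/3$ or $\delta(1-\delta)\abs T/3$, so their aspect ratios are $\lesssim\delta^{-1}$.
No edge of $T$ has been subdivided.
The final mesh $\Th$ is therefore conforming, and it has the stated geometric properties.

\emph{Property (i).}
Let $S=M+\Dt A$ and $u\in V^h$.
The left-hand side of \eqref{eq:bary} equals $u(c')-e_2-(1-t)e_1$, where
\[
e_1=u(c)-(1-\theta)u(r)-\theta u(q),\qquad e_2=u(c')-(1-t)u(c)-t\,u(w).
\]
Applying \eqref{eq:energy} to the two caps gives $H^2(e_1^2+e_2^2)\le2\Dt\,u^TAu$.
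Since $c'$ is a vertex of a core of area $\sim H^2$, \eqref{eq:crude} gives $H^2u(c')^2\lesssim u^TMu$.
Together with \eqref{eq:res}, this proves (i) with $\sigma=Cn^5H^{-2}$.

\emph{Property (ii).}
Let $B\xi=0$ and $\xi_0=\xi_{n+1}=0$.
In cell $(i,j)$, $1\le i\le n$, we set
\[
z_{\mathsf b}=z_{\mathsf t}=\xi_j,\qquad
z_{\mathsf l}=\tfrac12\sum_{l<j}B_{il}\xi_l,\qquad
z_{\mathsf r}=\tfrac12\sum_{l\le j}B_{il}\xi_l,\qquad
z_{\mathsf o}=-z_{\mathsf l}-z_{\mathsf b}.
\]
We define $z(c)$ and $z(c')$ by $e_1=e_2=0$ and set $z=0$ at all remaining vertices.
Then $z\in V^h$, $Xz=\xi$, and $\max z^2\lesssim n\norm\xi^2$.
As \eqref{eq:cell} holds, $z(c')=0$, and $z$ vanishes on every core.
By Lemma~\ref{lem:element}, a strip or a cap contributes at most $C(\delta H^2+\Dt/\delta)\max z^2$ to $z^TSz$.
Hence $z^TSz\lesssim n^3\delta H^2\norm\xi^2$, which gives (ii).

\emph{The stationary problem.}
The space $V^h$ is the direct sum of the FE space $V^H$ of $\TH$ and the spaces $W_T=\{w\in V^h: w=0\text{ outside }T\}$, $T\in\TH$, which have bounded dimension.
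Since $\int_T\nabla w=0$ for $w\in W_T$, this sum is orthogonal with respect to $A$.
The system $Au=f$ thus splits into the five-point system, which is solved by fast sine transforms~\cite{Hoc65}, and $\mathcal O(N)$ systems of bounded size.
\end{proof}

\begin{remark}
On every planar mesh, $\frac12M_D\le M\le2M_D$, where $M_D$ is the diagonal of $M$ \cite[Lemma~3.1]{HKL21}.
Systems with $M$ are therefore solved in $\mathcal O(N\log(1/\tau))$ operations.
For the same reason, both constructions remain valid for the lumped mass matrix, up to the value of $C$.
Moreover, $V^H\subset V^h$, so the meshes of Theorem~\ref{thm:euler} approximate every function at least as well as a uniform mesh of comparable size.
\end{remark}

\section{The stiffness matrix and large time steps on graded meshes}\label{sec:graded}

In Sect.~\ref{sec:euler} the mass matrix holds $u$ near zero at selected interior points.
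The stiffness matrix offers no such local mechanism, and we use needles to carry values through the mesh instead.
This raises a problem of space: each edge along which a value is carried needs a triangle much longer than itself, and all these triangles must be disjoint.
We solve it by letting the computation move away from a corner through a geometric sequence of scales.
Each value has its needles alternately on its left and on its right, and it interacts with its neighbor on the free side.

\begin{theorem}\label{thm:graded}
Fix an integer $k\ge2$.
For $B\in[-1,1]^{n\times n}$ and $\rho\ge Cn$, one can construct in $\mathcal O(n^2)$ operations a triangulation of $\Otri$ with
\[
N\sim n^2,\qquad \alpha\lesssim n\rho^k,
\]
such that, for every $\rho^{-1}\le\Dt\le\infty$, the matrix $A+\Dt^{-1}M$ encodes $B$ with defect $Cn^9\rho^{1-k}$.
The number $N$ depends only on $n$ and $k$.
The terminals lie on a line and do not depend on $B$.
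\end{theorem}

The proof is given in Sect.~\ref{sec:mesh}, after an algebraic and a geometric lemma.

\subsection{Programs with nearest-neighbor instructions}

A \emph{program} with $R$ rounds acts on $2R$ wires, each carrying a real number.
In round $t=0,\dots,R-1$, the wires $t+1,\dots,2R-t$ are active and are grouped into the pairs $(t+1,t+2)$, $(t+3,t+4)$, and so on.
After the round, the two outermost active wires \emph{retire}.
Each pair is assigned one instruction, which relates its old values $(a,b)$ to its new values $(a',b')$:
\begin{center}
\begin{tabular}{ll}
\textsf{pass}: & $a'=a$,\quad $b'=b$;\\
\textsf{check}: & $a'=a$,\quad $b'=b$,\quad $a=b$;\\
\textsf{mix}: & $a'=a$,\quad $b'=(1-\theta)b+\theta a$,\quad with a given $\theta\in[\frac14,\frac13]$;\\
\textsf{free}: & $a'=a$,\quad no condition on $b'$.
\end{tabular}
\end{center}
The mirror images of \textsf{mix} and \textsf{free} are also allowed.
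In addition, the initial value and the retiring value of every wire are required to be zero.
An \emph{$e$-run} is an assignment of values that satisfies all these equations with residuals at most $e$ in modulus.

\begin{lemma}\label{lem:program}
For $B\in[-1,1]^{n\times n}$ one can construct in $\mathcal O(n^2)$ operations a program with $R\sim n$ rounds, together with $n$ terminal wires and a time at which their values $\xi\in\R^n$ are read, such that
\begin{itemize}
\item[(a)] in every $e$-run, $\norm{B\xi}^2\lesssim n^5e^2$;
\item[(b)] every $\xi\in\ker B$ occurs in a $0$-run whose values are all $\lesssim\norm\xi$ in modulus.
\end{itemize}
Only the parameters $\theta$ depend on the entries of $B$.
\end{lemma}

\begin{proof}
We work on $4n-1$ central wires.
Every second one of them, starting with the first, is a \emph{register}, and the others are spare wires.
All unspecified instructions are \textsf{pass}.
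In two consecutive rounds we can apply any instructions to any disjoint pairs of adjacent wires.

Let two neighboring registers hold $a$ and $b$.
A \emph{dilation} with factor $\lambda$ replaces $b$ by $a+\lambda(b-a)$ and keeps $a$, or does the same with the roles of the registers exchanged.
Observe that \textsf{free} followed by \textsf{check} copies a value to an adjacent wire.
After copying $b$ to the spare wire between the two registers, we can proceed in two ways.
\begin{itemize}
\item We mix $a$ into the spare wire and copy the result to the second register.
This gives $\lambda=1-\theta\in[\frac23,\frac34]$.
\item We free the second register, mix its new value $b'$ into the spare wire, and check the spare wire against $a$.
Then $a=(1-\theta)b+\theta b'$, which gives $\lambda=-(1-\theta)/\theta\in[-3,-2]$.
\end{itemize}
By composition we obtain the factors $\frac12=\frac23\cdot\frac34$, $-1=-2\cdot\frac12$, $2=(-2)(-1)$, and all factors in $[\frac34,\frac98]=-\frac12\cdot\frac34\cdot[-3,-2]$.
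With $m=(a+b)/2$, the dilations
\[
(a,b)\mapsto(a,m)\mapsto(b,m)\mapsto(b,a)
\]
have the factors $\frac12$, $-1$, $2$ and exchange the two values.
Consequently, a fixed number of rounds on three wires performs the \emph{crossing}
\begin{equation}\label{eq:crossing}
(y,x)\mapsto\bigl(x,\;x+\lambda(y-x)\bigr),\qquad \lambda\in\left[\tfrac34,\tfrac98\right].
\end{equation}
In an $e$-run, \eqref{eq:crossing} holds with error $\mathcal O(e)$.
Conversely, for any input the free values can be chosen so that all its equations hold exactly and all new values are $\lesssim\abs x+\abs y$.

Name the registers $y_n,\dots,y_1,x_1,\dots,x_n$ from left to right.
The program first frees the registers $x_j$, which are then read as the terminal values $\xi_j$.
Next, $y_i$ crosses $x_j$ in stage $i+j-1$, the names moving with the values.
The crossings within a stage involve disjoint pairs of neighboring registers.
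For $y_i$ and $x_j$ we choose
\[
\lambda=\frac{\pi_{ij}}{\pi_{i,j+1}},\qquad
\pi_{ij}=1-\frac1{20n}\sum_{l=j}^nB_{il}\in\left[\tfrac{19}{20},\tfrac{21}{20}\right],\qquad \pi_{i,n+1}=1,
\]
which is admissible in \eqref{eq:crossing}.
Finally, the program frees all working wires except those holding $y_1,\dots,y_n$.
All this takes $R_0\sim n$ rounds, and with $R=R_0+2n$ the working wires stay active throughout.

Consider an $e$-run.
The value of $x_j$ differs from $\xi_j$ by $\mathcal O(ne)$ at each of its crossings.
Let $y_i^{(j)}$ be the value of $y_i$ after $j$ crossings.
From \eqref{eq:crossing} we get
\begin{equation}\label{eq:telescope}
\pi_{i,j+1}\,y_i^{(j)}-\pi_{ij}\,y_i^{(j-1)}=\frac{B_{ij}}{20n}\,\xi_j+\mathcal O(e).
\end{equation}
Before its first and after its last crossing, $y_i$ is left unchanged by all instructions.
The conditions on the initial and retiring values therefore give $y_i^{(0)},y_i^{(n)}=\mathcal O(ne)$.
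Summing \eqref{eq:telescope} over $j$ yields $\abs{(B\xi)_i}\lesssim n^2e$, which proves (a).

For (b), we give the registers $x_j$ the values $\xi_j$, perform the crossings exactly, and set the wires freed at the end to zero.
By \eqref{eq:telescope}, $\abs{y_i^{(j)}}\lesssim\norm\xi$ and $y_i^{(n)}=(B\xi)_i/(20n)=0$.
Hence all wires retire with the value zero.
\end{proof}

\subsection{Advancing a front through the scales}

Let $L=120R+60$ and $\rho\ge4kL$.
We build the mesh in the sector $0\le y\le x$ and rescale it at the end.
A point $(x,y)$ with $x>0$ has the \emph{direction} $\varphi=Ly/x\in[0,L]$.
Each vertex is given an integer \emph{level} $j$ and satisfies
\[
\rho^j\le x\le2\rho^j .
\]
Unless stated otherwise, $x=\rho^j$, so that level and direction determine the vertex.
The origin has level $-\infty$.
If the vertices of a triangle have the levels $j_1\le j_2\le j_3$, we call $j_3-j_2$ its \emph{gap}.

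A \emph{front} is a polygonal chain whose vertices have directions increasing from $0$ to $L$ in steps of at least $1/k$.
Suppose that the region between the origin and the front is triangulated.
We use three moves, each of which adds one triangle and is applied only if the result is again a front.
\begin{itemize}
\item \emph{Insertion.} A new vertex $v$ is placed between two consecutive vertices $v_-$ and $v_+$.
Its level must exceed the level of at least one of them.
The triangle $v_-vv_+$ is added.
\item \emph{Removal.} A vertex $v$ with neighbors $v_-$ and $v_+$ leaves the front, and the triangle $v_-vv_+$ is added.
Either both neighbors must have a higher level than $v$, or one must have a higher level and the other the same $x$-coordinate as $v$.
\item \emph{Extension.} An endpoint $v$, whose neighbor $v_+$ has a higher level, is replaced by a vertex $v_-$ of the same direction and of higher level.
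The triangle $v_-vv_+$ is added.
\end{itemize}

\begin{lemma}\label{lem:front}
Each move extends the triangulation to a conforming triangulation of the region between the origin and the new front.
Let $K$ be a triangle added by a move, or a triangle formed by the origin and an edge of a front.
If $K$ has gap $m$ and $\ell$ is the length of an edge joining vertices of the levels $j_1$ and $j_2$, then
\begin{equation}\label{eq:gap}
\alpha_K\lesssim L\rho^m,\qquad \frac{\abs K}{\ell^2}\gtrsim\frac{\rho^m}{L}.
\end{equation}
\end{lemma}

\begin{proof}
For three points with directions $\varphi_-\le\varphi\le\varphi_+$ and abscissas $x_-$, $x$, $x_+$, the determinant formula for the area gives
\[
\abs K=\frac{x_-\,x\,x_+}{2L}\abs D,\qquad
D=\frac{\varphi_+-\varphi}{x_-}+\frac{\varphi-\varphi_-}{x_+}-\frac{\varphi_+-\varphi_-}{x}.
\]
Along a line that misses the origin, $1/x$ is an affine function of $\varphi$.
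Hence, seen from the origin, $v$ lies beyond the segment $v_-v_+$ if $D>0$ and before it if $D<0$.

For an insertion, the level $j_1$ belongs to $v_-$ or $v_+$, and $v$ has a higher level.
Therefore,
\[
D\ge\frac{\rho^{-j_1}}{2k}-L\rho^{-j_1-1}\ge\frac{\rho^{-j_1}}{4k}.
\]
In the other two moves, $v$ has the level $j_1$.
If both $v_-$ and $v_+$ have higher levels, then $D\le(\varphi_+-\varphi_-)(\rho^{-j_1-1}-\rho^{-j_1}/2)$.
If instead, say, $x_+=x$, then $D=(\varphi_+-\varphi)(1/x_--1/x)$.
In both cases, $D\le-\rho^{-j_1}/(4k)$.
The extension at the endpoint $\varphi=L$ is symmetric to the one at $\varphi=0$.

Thus the new front lies beyond the old one, and $K$ is exactly the region between them.
It is attached along one or two entire edges, which proves conformity.
We also obtain $\abs K\ge\rho^{j_2+j_3}/(8kL)$.
The same bound holds for a triangle at the origin, whose area is $x_-x_+(\varphi_+-\varphi_-)/(2L)$.
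Since $h_K\le3\rho^{j_3}$ and $\ell\le3\rho^{j_2}$, \eqref{eq:gap} follows.
\end{proof}

We will repeatedly need to cover an edge by distant vertices without tying its endpoints together.
Let the edge $qr$ of the front join two vertices of level $j$.
A \emph{ladder} of height $m$ and direction $\varphi$ over $qr$ uses the vertices $d_l^\pm$ of level $j+l$ and direction $\varphi\pm l/k$, $1\le l\le m$.
We first insert $d_1^-$ and then $d_1^+$.
For $l=2,\dots,m$ we insert $d_l^-$ and $d_l^+$, and then remove $d_{l-1}^-$ and $d_{l-1}^+$.
These moves are admissible, all their triangles have gap $0$ or $1$, and the edge $qr$ is replaced by the chain $q,d_m^-,d_m^+,r$.

A \emph{shortened ladder} is built in the same way, but starts with $d_k^\pm$ instead of $d_1^\pm$.
Its first triangle $q\,d_k^-\,r$ has gap $k$, and all the others have gap $0$ or $1$.

\subsection{The mesh of a program}\label{sec:mesh}

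\begin{proof}[Proof of Theorem~\ref{thm:graded}]
Take the program of Lemma~\ref{lem:program}, so that $L\sim n$.

\emph{The fronts.}
Before round $t$, with $j=t(k+1)$, the front will have the following form.
\begin{itemize}
\item Each pair $(i,i+1)$ of the round is represented by two consecutive vertices $q$ and $r$ of level $j$.
Their directions are $\varphi_i-54$ and $\varphi_i+54$, where $\varphi_i=60i+30$.
\item Between consecutive pairs, and at both ends of the front, there is a nonempty group of vertices with $x=\rho^{j+k}$.
\end{itemize}
For $t=0$ we let each group consist of one vertex, with direction $0$, $L$, or midway between two consecutive pairs, and we join all vertices of the front to the origin.

\emph{One round.}
For each pair we carry out steps 1--3 below.
We describe \textsf{mix} and \textsf{free} acting on the second wire; their mirror images are treated symmetrically.
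\begin{enumerate}
\item For \textsf{pass} and \textsf{check}, put $c=r$.
For \textsf{mix}, let
\[
c=(1-\theta)r+\theta q+(\rho^{j-k},0).
\]
For \textsf{free}, let $c$ have the direction $\varphi_i+27$ and the abscissa $2\rho^j$.
In these last two cases, $c$ has level $j$, lies beyond the vertical edge $qr$, and has a direction in $[\varphi_i+17,\varphi_i+27]$.
We then add the triangle $qcr$, so that $c$ enters the front, and build a ladder of height $k$ and direction $\varphi_i+40$ over $cr$.
\item Build a ladder of height $2k+1$ and direction $\varphi_i$ over $qc$.
For \textsf{check}, use the shortened ladder.
Call its two top vertices $d^-$ and $d^+$.
\item Insert $q'$ between $q$ and $d^-$, and $r'$ between $d^+$ and $c$.
They have level $j+k+1$ and the directions $\varphi_i-6$ and $\varphi_i+6$.
These vertices represent the new values of the two wires.
\end{enumerate}
When all pairs have been treated, we complete the round as follows.
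\begin{enumerate}\setcounter{enumi}{3}
\item Remove all vertices of level $j$.
Their neighbors have the levels $j+k$ or $j+k+1$.
\item Remove all vertices of level $j+k$ except the two endpoints of the front.
They form groups with a common abscissa, and each group is adjacent to a vertex of level $j+k+1$.
Starting from that side, they can be removed one at a time.
\item Extend both endpoints to the level $j+2k+1$.
Then remove the two vertices next to them, which represent the retiring values.
\end{enumerate}

The directions of a ladder differ from its central direction by at most $5/2$, so consecutive directions in the front always differ by at least $1/k$.
After step~6 the wire vertices have level $j+k+1$ and all other vertices have level $j+2k+1$.
The vertex $r'$ of the pair $(i,i+1)$ and the vertex $q'$ of the pair $(i+2,i+3)$ are now consecutive, with the directions
\[
\varphi_i+6=\varphi_{i+1}-54,\qquad \varphi_{i+2}-6=\varphi_{i+1}+54 .
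\]
Hence the front has the form required for round $t+1$.
After the last round no wire is left, and the front is a vertical segment.
A scaling, which changes neither $E_K$ nor $\alpha_K$, now gives a triangulation of $\Otri$.
There are $R(R+1)/2$ instructions, so $N\sim n^2$.
The terminals are the vertices that represent the terminal values of the program.
They have a common abscissa.

\emph{The elements.}
The triangles $qcr$ of the \textsf{mix} instructions are caps.
In the notation of Lemma~\ref{lem:element}, they have $\ell/(2a)=54\rho^k/L$.
The triangles $qcr$ of the \textsf{free} instructions have aspect ratio $\lesssim L$.
All other triangles are covered by Lemma~\ref{lem:front} and have gap $0$, $1$, or $k$.
Those of gap $k$ are needles, whose base joins the two vertices of lowest level.
The following list of them is complete.
\begin{center}
\begin{tabular}{llll}
\hline
Created in & Levels & Base & Equation\\
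\hline
initial mesh & $-\infty,\ 0,\ k$ & origin and a wire vertex & initial value is zero\\
step 2 (\textsf{check}) & $j,\ j,\ j+k$ & $qr$ & $u(q)=u(r)$\\
step 3 & $j,\ j+k+1,\ j+2k+1$ & $qq'$ & $u(q')=u(q)$\\
step 3 & $j,\ j+k+1,\ j+2k+1$ & $cr'$ & $u(r')=u(c)$\\
step 6 & $j+k,\ j+k+1,\ j+2k+1$ & old endpoint and its neighbor & retiring value is zero\\
\hline
\end{tabular}
\end{center}
Here we used that the origin and the endpoints of the fronts lie on $\partial\Otri$.
By \eqref{eq:gap}, the needles satisfy $a/(2\ell)=\abs K/\ell^2\gtrsim\rho^k/n$.
Moreover, $\alpha\lesssim n\rho^k$, and every triangle that is neither a needle nor a cap has $\alpha_K\lesssim n\rho$.

\emph{Property (i).}
The equations in the table, together with $u(c)=(1-\theta)u(r)+\theta u(q)$ for the caps, turn into exactly the equations of the program when the values at the additional vertices $c$ are eliminated.
By \eqref{eq:energy}, the wire values of any $u\in V^h$ therefore form an $e$-run with $e^2\lesssim n\rho^{-k}u^TAu$.
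Lemma~\ref{lem:program}(a) gives (i) for $A$, and hence for $A+\Dt^{-1}M$, with $\sigma=Cn^6\rho^{-k}$.

\emph{Property (ii).}
For $\xi\in\ker B$, we assign to the wire vertices the values of the $0$-run in Lemma~\ref{lem:program}(b).
We give each additional vertex $c$ the new value of its wire and set $z=0$ at all other vertices.
Then $z\in V^h$, $Xz=\xi$, and $\max\abs z\lesssim\norm\xi$.
On every needle and every cap, the term of \eqref{eq:energy} with the large coefficient vanishes, and the other term is $\lesssim\norm\xi^2$.
On the remaining triangles, $E_K(z)\lesssim n\rho\norm\xi^2$ by \eqref{eq:crude}.
Since $z^TMz\lesssim\norm\xi^2$ and $\Dt^{-1}\le\rho$, we obtain
\[
\sigma\,z^T(A+\Dt^{-1}M)z\lesssim n^6\rho^{-k}\cdot n^3\rho\,\norm\xi^2=n^9\rho^{1-k}\norm\xi^2 .\qedhere
\]
\end{proof}

\begin{remark}
The element diameters range from order one down to $\rho^{-\mathcal O(n)}$.
This range does not appear in $A$, because planar element stiffness matrices are invariant under scaling.
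For $\rho$ polynomial in $n$, the entries and the condition number of $A$ are polynomially bounded by \eqref{eq:crude} and \eqref{eq:cond}.
Grading alone is also harmless, since the bounds of~\cite{BHV08} do not depend on it.
The difficulty arises from its combination with anisotropy.
\end{remark}

\section{Cost of stationary solves and of general implicit RK integration}\label{sec:cost}

\subsection{Solvers}

\begin{theorem}\label{thm:solver}
Let $\beta\ge1$, and fix an RK matrix $\Gamma$ whose eigenvalues have nonnegative real parts and are not all zero.
The dense problem has exponent $2\beta$ if there is a solver of exponent $\beta$ for any one of the following:
\begin{itemize}
\item[(a)] the system $Au=f$ on all triangulations of $\Otri$;
\item[(b)] the stage system \eqref{eq:stage} on all triangulations of $\Otri$, for one prescribed time step $\Dt=\Dt(N)\ge N^{-p}$ with $p$ fixed;
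\item[(c)] the stage system \eqref{eq:stage} for the meshes and time steps of Theorem~\ref{thm:euler}.
\end{itemize}
\end{theorem}

\begin{proof}
We first show that a fixed accuracy $\tau$ yields a vector satisfying \eqref{eq:rough} with $\Theta\lesssim1$.
We write $\norm w_S=(w^*Sw)^{1/2}$.

In case (a), let $S=A$ and $\hat u=A^{-1}f$, and compute $u$ with $\norm{u-\hat u}_S\le\frac12\norm{\hat u}_S$.
Then $f^TS^{-1}f=\norm{\hat u}_S^2$, $f^Tu\ge\frac12\norm{\hat u}_S^2$, and $\norm u_S\le\frac32\norm{\hat u}_S$.
Thus \eqref{eq:rough} holds with $\Theta=9$.

In cases (b) and (c), let $S=M+\Dt A$.
Choose $\mu\ne0$ and a unit vector $\zeta\in\mathbb C^s$ with $\Gamma\zeta=\mu\zeta$, and put $S_\mu=M+\mu\Dt A$.
Since $\operatorname{Re}\mu\ge0$, all complex vectors $w$ and $w'$ satisfy
\[
\abs{w^*S_\mu w}\gtrsim\norm w_S^2,\qquad \abs{w^*S_\mu w'}\lesssim\norm w_S\norm{w'}_S .
\]
For $\hat u=S_\mu^{-1}f$, this implies
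\begin{equation}\label{eq:mu}
\abs{f^T\hat u}\gtrsim\norm{\hat u}_S^2,\qquad
(f^TS^{-1}f)^{1/2}=\max_{w\ne0}\frac{\abs{f^Tw}}{\norm w_S}\lesssim\norm{\hat u}_S .
\end{equation}
The solution of $\A v=\zeta\otimes f$ is $\zeta\otimes\hat u$.
We call the solver for the real and imaginary parts of this system and apply $\zeta^*\otimes I$ to the result.
This gives a vector $u$ with $\norm{u-\hat u}_S\le\tau\norm{\hat u}_S$.
If $\tau$ is a sufficiently small constant, then \eqref{eq:mu} shows that $\abs{f^Tu}\gtrsim\norm{\hat u}_S^2$ and
\[
\frac{\norm u_S^2}{\abs{f^Tu}^2}\lesssim\frac1{\norm{\hat u}_S^2}\lesssim\frac1{f^TS^{-1}f}.
\]
The real part of $u/(f^Tu)$ therefore satisfies \eqref{eq:rough} with $\Theta\lesssim1$.

Now let a dense problem be given and form $B$ as in \eqref{eq:B}.
In cases (a) and (b), we use Theorem~\ref{thm:graded} with $k=2$ and $\rho=Cn^9\kappa_0^4\varepsilon^{-2}$.
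In case (b) we increase $\rho$ to $N^p$ if necessary.
In case (c), we use Theorem~\ref{thm:euler} with $\delta^{-1}=Cn^8\kappa_0^4\varepsilon^{-2}$.
For large $C$, Lemma~\ref{lem:extract} gives $\norm{\tilde x-G^{-1}b}\le\varepsilon$.
The mesh is built in $\mathcal O(n^2)$ operations and has $N\sim n^2$ elements, and the argument of the logarithm in \eqref{eq:cost} is polynomial in $n\kappa_0/\varepsilon$.
\end{proof}

\begin{remark}
Nested dissection with fast matrix multiplication attains every exponent $\beta>\omega/2$, both for symmetric positive definite~\cite{LRT79} and, with randomization, for nonsymmetric systems~\cite{AY13}.
By Theorem~\ref{thm:solver}, an exponent $\beta<\omega/2$ would solve the dense problem faster than matrix multiplication.
Already $\beta<3/2$ implies a subcubic dense solver.
This applies to every kind of method, including algebraic multigrid and domain decomposition, and to both the simultaneous and the successive solution of the stage system considered in~\cite{HKL21}.
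\end{remark}

\subsection{Preconditioners}

Lemma~\ref{lem:extract} tolerates a large $\Theta$.
As a result, even a preconditioner that is far too weak to give a fast iteration is enough to solve the dense problem.

\begin{theorem}\label{thm:prec}
Fix $\beta\ge1$, $p\ge0$, and $0\le\gamma<1$.
Let $S=A$, or let $S=M+\Dt A$ with a prescribed $\Dt=\Dt(N)\ge N^{-p}$.
Suppose that for every triangulation of $\Otri$ a symmetric positive definite preconditioner $P$ with
\begin{equation}\label{eq:prec}
\kappa\bigl(P^{-\frac12}SP^{-\frac12}\bigr)=\mathcal O(N^p\alpha^\gamma)
\end{equation}
can be set up, and $P^{-1}$ applied to one vector, in $\mathcal O(N^\beta\log^c(N\alpha))$ operations.
Then the dense problem has exponent $2\beta$.
For $\gamma<\frac12$, it suffices to have such a preconditioner for the matrices $M+\Dt A$ of Theorem~\ref{thm:euler}.
\end{theorem}

\begin{proof}
Let $\Theta$ be the condition number in \eqref{eq:prec} and $u=P^{-1}f$.
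Since \eqref{eq:rough} is invariant under scaling of $u$, we may assume that $P\le S\le\Theta P$.
Then
\[
u^TSu\le\Theta\,u^TPu=\Theta f^Tu,\qquad f^Tu=f^TP^{-1}f\ge f^TS^{-1}f,
\]
so \eqref{eq:rough} holds.
For the meshes of Theorem~\ref{thm:graded} and of Theorem~\ref{thm:euler} we have, respectively,
\begin{equation}\label{eq:product}
\Theta\eta=\mathcal O\bigl(n^{2p+10}\rho^{1-k(1-\gamma)}\bigr)
\qquad\text{and}\qquad
\Theta\eta=\mathcal O\bigl(n^{2p+8}\delta^{1-2\gamma}\bigr).
\end{equation}
Fix $k>1/(1-\gamma)$ in the first case.
A value of $\rho$ or $\delta^{-1}$ that is polynomial in $n\kappa_0/\varepsilon$ then gives $2\kappa_0^4\Theta\eta\le\varepsilon^2$, and Lemma~\ref{lem:extract} applies.
\end{proof}

\begin{remark}
The threshold $\gamma=1$ in the first part is sharp.
By Lemma~\ref{lem:cond}, the choice $P=I$ already has a condition number of at most $N^{\mathcal O(1)}\alpha\ln\alpha$.
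Thus, unless the dense problem has an exponent below $\omega$, no preconditioner with $\beta<\omega/2$ has a better worst-case power of $\alpha$ than no preconditioner at all.
\end{remark}

\subsection{Schur complements}

Fast direct and substructuring methods store compressed approximations of Schur complements.
The Schur complement of $S$ on the terminals is the matrix $\Sigma\in\R^{n\times n}$ with
\[
\xi^T\Sigma\xi=\min\{u^TSu:\ Xu=\xi\}.
\]
If $S$ is a graph Laplacian with Dirichlet conditions, then so is $\Sigma$, and $\Sigma$ is spectrally equivalent to a matrix with $\mathcal O(n)$ nonzero entries~\cite{BSS12}.
The next theorem shows that no comparable compression exists on general meshes, whatever the storage format and whatever the value of $\omega$.

\begin{theorem}\label{thm:schur}
Fix $p\ge0$ and $0\le\gamma<1$.
For every even $n$ there are $2^{n^2/4}$ triangulations of $\Otri$ with $N\sim n^2$, $\alpha\le n^C$, and the same $n$ collinear terminals, such that no symmetric positive definite $P\in\R^{n\times n}$ satisfies
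\[
\kappa\bigl(P^{-\frac12}\Sigma P^{-\frac12}\bigr)\le N^p\alpha^\gamma
\]
for the Schur complements $\Sigma$ of the stiffness matrices of two of them.
Any format that can store such an approximation for each of these meshes therefore needs at least $n^2/4$ bits.
For $\gamma<\frac12$, the same holds for the matrices $M+\Dt A$ of Theorem~\ref{thm:euler}.
\end{theorem}

\begin{proof}
For each $Z\in\{0,1\}^{n/2\times n/2}$, we encode
\[
B_Z=\begin{bmatrix}I&-Z\\0&0\end{bmatrix}
\]
with the same defect $\eta$.
Let $\Theta$ be the largest value of $N^p\alpha^\gamma$ among these meshes.
As in \eqref{eq:product}, a polynomial choice of $\rho$ or $\delta^{-1}$ ensures $n\Theta\eta<1$.

Let $Z\ne Z'$ differ in column $l$, and let $\Sigma$, $\Sigma'$ be the two Schur complements, each multiplied by its factor $\sigma$.
With the $l$-th unit vector $e_l$, the vector $\xi=(Ze_l,e_l)$ satisfies $B_Z\xi=0$, $\norm{B_{Z'}\xi}\ge1$, and $\norm\xi^2\le n$.
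Definition~\ref{def:encode} gives $\xi^T\Sigma\xi\le n\eta$ and $\xi^T\Sigma'\xi\ge1$.
Exchanging the roles of $Z$ and $Z'$, we find
\[
\kappa\bigl(\Sigma^{-\frac12}\Sigma'\Sigma^{-\frac12}\bigr)\ge(n\eta)^{-2}>\Theta^2 .
\]
A common approximation $P$ would bound this condition number by $\Theta^2$.
\end{proof}

\section{Conclusions}\label{sec:concl}

The linear FE equations of the Laplace operator on $N$ triangles contain arbitrary dense systems of order $\sim\sqrt N$ (Theorem~\ref{thm:graded}).
This holds for the stationary problem and for implicit RK integration with the usual time steps.
In the arithmetic model, the exponent of nested dissection can therefore be improved on general triangulations only if the dense problem can be solved faster than matrix multiplication (Theorem~\ref{thm:solver}).
Under the same proviso, the shape-dependent factor that survives diagonal scaling in~\cite{HKL21} cannot be removed by any preconditioner with a smaller cost exponent (Theorem~\ref{thm:prec}).
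The lower bound for compressed Schur complements needs no such proviso (Theorem~\ref{thm:schur}).

Adding the mass matrix, which is usually expected to help, can itself create the difficulty.
On the meshes of Theorem~\ref{thm:euler}, both $M$ and $A$ admit nearly linear time solvers, while $M+\Dt A$ with a small time step encodes a dense system.

These are worst-case results, and they do not claim that the meshes produced by a particular generator are hard.
They show that a guarantee of efficiency has to rest on an assumption about the mesh, such as an angle or Delaunay condition.
One case is left open.
Our construction for $A$ uses exponentially large size ratios, and the one with polynomial size ratios uses a small time step.
We do not know whether the stationary problem can be solved in nearly linear time on all triangulations of a square whose element areas are bounded below by a fixed power of $1/N$.

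\begin{thebibliography}{99}\small

\bibitem{AY13} N.~Alon, R.~Yuster, Matrix sparsification and nested dissection over arbitrary fields, J. ACM 60 (2013), Art.~25.

\bibitem{ACST09} H.~Avron, D.~Chen, G.~Shklarski, S.~Toledo, Combinatorial preconditioners for scalar elliptic finite-element problems, SIAM J. Matrix Anal. Appl. 31 (2009) 694--720.

\bibitem{BA76} I.~Babu\v{s}ka, A.~K. Aziz, On the angle condition in the finite element method, SIAM J. Numer. Anal. 13 (1976) 214--226.

\bibitem{BV21} M.~Bafna, N.~Vyas, Optimal fine-grained hardness of approximation of linear equations, arXiv:2106.13210 (2021).

\bibitem{BS89} R.~E. Bank, L.~R. Scott, On the conditioning of finite element equations with highly refined meshes, SIAM J. Numer. Anal. 26 (1989) 1383--1394.

\bibitem{BSS12} J.~Batson, D.~A. Spielman, N.~Srivastava, Twice-Ramanujan sparsifiers, SIAM J. Comput. 41 (2012) 1704--1721.

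\bibitem{BH03} M.~Bebendorf, W.~Hackbusch, Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients, Numer. Math. 95 (2003) 1--28.

\bibitem{BS07} A.~I. Bobenko, B.~A. Springborn, A discrete Laplace--Beltrami operator for simplicial surfaces, Discrete Comput. Geom. 38 (2007) 740--756.

\bibitem{BHV08} E.~G. Boman, B.~Hendrickson, S.~Vavasis, Solving elliptic finite element systems in near-linear time with support preconditioners, SIAM J. Numer. Anal. 46 (2008) 3264--3284.

\bibitem{CW26} R.~Curticapean, J.~Wang, Planar perfect matching counting is as hard as determinants, arXiv:2606.03975 (2026).

\bibitem{DKGZ22} M.~Ding, R.~Kyng, M.~Probst Gutenberg, P.~Zhang, Hardness results for Laplacians of simplicial complexes via sparse-linear equation complete gadgets, arXiv:2202.05011 (2022).

\bibitem{Fri73} I.~Fried, Bounds on the spectral and maximum norms of the finite element stiffness, flexibility and mass matrices, Internat. J. Solids Structures 9 (1973) 1013--1034.

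\bibitem{Geo73} A.~George, Nested dissection of a regular finite element mesh, SIAM J. Numer. Anal. 10 (1973) 345--363.

\bibitem{Hoc65} R.~W. Hockney, A fast direct solution of Poisson's equation using Fourier analysis, J. ACM 12 (1965) 95--113.

\bibitem{HMR73} A.~J. Hoffman, M.~S. Martin, D.~J. Rose, Complexity bounds for regular finite difference and finite element grids, SIAM J. Numer. Anal. 10 (1973) 364--369.

\bibitem{HKL21} W.~Huang, L.~Kamenski, J.~Lang, Conditioning of implicit Runge--Kutta integration for finite element approximation of linear diffusion equations on anisotropic meshes, J. Comput. Appl. Math. 387 (2021) 112497, arXiv:1703.06463.

\bibitem{KHX14} L.~Kamenski, W.~Huang, H.~Xu, Conditioning of finite element equations with arbitrary anisotropic meshes, Math. Comp. 83 (2014) 2187--2211.

\bibitem{KZ20} R.~Kyng, P.~Zhang, Hardness results for structured linear systems, SIAM J. Comput. 49 (2020), arXiv:1705.02944.

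\bibitem{LRT79} R.~J. Lipton, D.~J. Rose, R.~E. Tarjan, Generalized nested dissection, SIAM J. Numer. Anal. 16 (1979) 346--358.

\bibitem{McC81} W.~F. McColl, Planar crossovers, IEEE Trans. Comput. C-30 (1981) 223--225.

\bibitem{QLMKR26} A.~Quiriny, J.~Lambrechts, N.~Mo\"es, V.~Ku\v{c}era, J.-F. Remacle, Taming slivers: a robust TFEM framework for reliable computations on degenerate tetrahedral meshes, arXiv:2606.14301 (2026).

\bibitem{ST14} D.~A. Spielman, S.-H. Teng, Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems, SIAM J. Matrix Anal. Appl. 35 (2014) 835--885.

\end{thebibliography}

\end{document}
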